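\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{The Round Complexity of Locally Private\\ John Ellipsoid Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahpud, Sheffet and Omer privately approximate the John ellipsoid of a symmetric polytope in $\R^d$. They lose a factor $e^{O(\gamma d)}$ in volume, violate a $\kappa$-fraction of the constraints, and use $O(\log(1/\kappa)/\gamma)$ adaptive rounds of noisy aggregation. We ask how many rounds are needed. In the local model of differential privacy with polynomially many users, on inputs that satisfy their goodness assumption, the answer is
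\[
\widetilde\Theta\big(\log(1/\kappa)/\sqrt{\gamma}\big).
\]
This holds whenever $\gamma\le 1/100$ and $\kappa$ is at most a sufficiently large constant power of $\gamma$. The tilde hides only powers of $\log(\log(1/\kappa)/\gamma)$, so both factors are necessary, and they multiply.

Our main result is the lower bound. It applies to fully interactive protocols with arbitrary messages and unbounded computation, and to statistical query algorithms with polynomially many arbitrary queries of inverse-polynomial tolerance. The proof hides a chain of constraints under nested masks, of which a protocol can remove only one per round. The upper bound is attained by a polynomial-time protocol that aggregates only weighted covariance matrices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Every convex body contains a unique ellipsoid of largest volume, its John ellipsoid (JE). If the body is centrally symmetric, then dilating this ellipsoid by $\sqrt d$ covers it~\cite{John}. This makes the JE a standard way to round a polytope, and computing it is dual to $D$-optimal design~\cite{Todd}. We consider polytopes $K=\{x\in\R^d:|x_i^\top x|\le1\ \ \forall i\in[n]\}$ in which each constraint $x_i$ belongs to a different individual.

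One constraint can change the JE drastically, so a differentially private algorithm must be allowed to ignore a few of them. Mahpud, Sheffet and Omer~\cite{MSO} formulated the following bi-criteria problem. For $M\succ0$ write $E(M)=\{x:x^\top M^{-1}x\le1\}$, and let $E^*=E(M^*)$ be the JE of $K$.

\begin{definition}[$(\kappa,\gamma)$-solution]
A matrix $M\succ0$ is a \emph{$(\kappa,\gamma)$-solution} for $P=\{x_1,\dots,x_n\}$ if $x_i^\top Mx_i\le1$ for at least $(1-\kappa)n$ indices $i$, and $\vol(E(M))\ge e^{-\gamma d/2}\vol(E^*)$.
\end{definition}

The inequality $x_i^\top Mx_i\le1$ says that $E(M)$ respects the $i$th constraint. The private algorithm of~\cite{MSO} solves this problem under a non-degeneracy condition.

\begin{definition}[Good input~\cite{MSO}]
The input $P$ is \emph{$(\kappa,\tau)$-good} if, for each unit vector $v$, fewer than $\kappa n/2$ indices satisfy $\langle x_i,v\rangle^2<2\tau/d$. It has \emph{range} $R$ if $\|x_i\|_2\le R$ for all $i$.
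\end{definition}

Their algorithm builds on the multiplicative iteration of Cohen, Cousins, Lee and Yang~\cite{CCLY}. It repeatedly reweights the constraints and releases a noisy weighted covariance matrix, and it stops after $O(\log(1/\kappa)/\gamma)$ rounds, whatever the dimension. When the constraints stay with their owners, each round is another exchange with every user. It is therefore natural to ask whether these rounds are a cost of the method or of the problem. A protocol could collect far more than a covariance matrix in one round: Hessians, higher moments, or the violation counts of many candidate ellipsoids. Lower bounds for gradient methods say nothing about such protocols.

\paragraph{Our contribution.}
We determine the round complexity in both parameters, up to polylogarithmic factors in the answer, for polynomially many users and polynomially small $\kappa$. Throughout, $\log$ is the natural logarithm and
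\[
\Lambda:=\log(1/\kappa),\qquad A:=\Lambda/\gamma .
\]

\emph{Our main result} is a lower bound for local differential privacy (LDP).

\begin{theorem}
\label{thm:intro-lower}
For every integer $C\ge3$ there are $c_1,c_2>0$ with the following property. For all $\gamma\le1/100$ and $\kappa\le\gamma^{c_1}$ there is a dimension $d\le\kappa^{-1/4}$ in which every $1$-LDP protocol for $n\in[\kappa^{-3},\kappa^{-C}]$ users that finds a $(\kappa,\gamma)$-solution with probability at least $2/3$, on every $(\kappa,\kappa^5)$-good input of range $2$, uses at least
\[
c_2\cdot\frac{\log(1/\kappa)}{\sqrt\gamma}\cdot\frac1{\log A}
\]
rounds.
\end{theorem}

On these inputs $d$, $1/\gamma$ and $R^2/\tau$ are all polynomial in $1/\kappa$. The theorem therefore covers every protocol whose sample complexity is polynomial in the parameters of the problem. At the fixed accuracy $\gamma=1/100$ it already gives $\Omega(\Lambda/\log\Lambda)$ rounds, within a $\log\log(1/\kappa)$ factor of the iteration count in~\cite{MSO}.

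The hard instance has two ingredients. The first is a chain of about $1/\sqrt\gamma$ layers of coordinates. A near-optimal ellipsoid must shrink a secret half of each layer and stretch the other half, and the constraints that link two layers pass this pattern along. The second ingredient delays the discovery of each link. Its constraints are hidden inside a heavier family of decoy constraints, which is hidden inside a still heavier family, and so on. Each family has its own secret, and a protocol needs that secret to see the next family. The weights decrease geometrically, which leaves room for about $\Lambda/\log A$ families above the trimming level. The decoys cost almost no volume, so every link can have its own, and the two delays multiply.

\medskip
\emph{Our second result} shows that the lower bound is nearly tight. Let $K_S$ be the polytope defined by the constraints in $S\subseteq[n]$.

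\begin{theorem}
\label{thm:intro-upper}
Let $\kappa\le\gamma\le1/2$ and $\varepsilon,\beta\in(0,1]$. There is a polynomial-time $\varepsilon$-LDP protocol with
\[
O\Big(\frac{\log(1/\kappa)}{\sqrt\gamma}\cdot\log^3A\Big)
\]
rounds and the following guarantee. Suppose that $P$ is $(\kappa,\tau)$-good with range $R$, and that $n$ exceeds a fixed polynomial in $d,\frac1\kappa,\frac1\gamma,\frac{R^2}\tau,\frac1\varepsilon,\log\frac2\beta$. Then, with probability at least $1-\beta$, it outputs an ellipsoid $E$ such that, for some $|S|\ge(1-\kappa)n$,
\[
E\subseteq K_S,\qquad K\subseteq\sqrt{(1+\gamma)d}\,E,\qquad \vol(E)\ge e^{-\gamma d/2}\vol(E^*).
\]
\end{theorem}

These are the three guarantees of~\cite{MSO}, up to constant factors in $\gamma$. We have not optimized the number of users, and it is larger than their sample complexity in the central model.

\paragraph{Extensions.}
Both theorems also hold for statistical query (SQ) algorithms, which see the data only through approximate averages. We prove these versions alongside the local ones. Section~\ref{sec:extensions} transfers the results to enclosing ellipsoids. The lower bound does not apply to a trusted curator with unrestricted access to the data.

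\paragraph{Related Work.}
The closest earlier work is~\cite{MSO}, which gives the upper bound above and no lower bound. Without privacy or trimming, the iteration of~\cite{CCLY} takes $O(\log(n/d)/\gamma)$ leverage-score computations. Li, Yu, Jiang, Gao and Han~\cite{LYJGH} obtain faster convergence after a condition-dependent setup, and list lower bounds as an open problem. Diakonikolas and Kornowski~\cite{DK} nearly determine the deterministic matrix-vector complexity of packing and covering linear programs. The exact oracles in these two papers are incomparable with our models.

Kasiviswanathan et al.~\cite{KLNRS} related LDP to the SQ model of Kearns~\cite{Kearns}. Their masked parity problem already uses one secret to unlock another. Smith, Thakurta and Upadhyay~\cite{STU} asked how much interaction private convex optimization needs, and proved lower bounds for methods that probe the objective locally. Daniely and Feldman~\cite{DanF} and Dagan and Feldman~\cite{DagF} handle arbitrary queries in a single round, and the latter pose the multi-round case as an open question. Theorem~\ref{thm:intro-lower} gives a nearly tight multi-round bound for the JE program.

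Several of our tools are adapted from other settings. Chains that are learned one step at a time are classical in optimization lower bounds~\cite{Nemirovski,Nesterov}. Hiding structure from statistical queries by matching low-degree moments follows~\cite{FPV,DKS,DagF}, and splitting a likelihood ratio by degree is standard in the low-degree method (see~\cite{BBHLS}). Our algorithm uses the contracting proximal scheme of Doikov and Nesterov~\cite{DN}, inner averaging in the spirit of gradient sliding~\cite{Lan}, weight doubling as in positive linear programming~\cite{LN}, and a contraction argument like the one for Lewis weights~\cite{CP}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{John ellipsoid and scores.}
The matrix $M^*$ maximizes $\det M$ subject to $x_i^\top Mx_i\le1$ for all $i$. The volume requirement on a $(\kappa,\gamma)$-solution is $\det M\ge e^{-\gamma d}\det M^*$. For weights $w\in\R^n_{\ge0}$ let $|w|=\sum_iw_i$ and $\Sigma(w)=\sum_iw_ix_ix_i^\top$. When $\Sigma(w)\succ0$, define
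\[
\psi_i(w):=x_i^\top\Sigma(w)^{-1}x_i,\qquad f(w):=|w|-\log\det\Sigma(w).
\]
We use the following standard facts~\cite{Todd,CCLY}. Each score $\psi_i$ is convex, non-increasing in every coordinate, and homogeneous of degree $-1$. The function $f$ is convex, and
\begin{equation}
\label{eq:euler}
\nabla f(w)=\mathbf 1-\psi(w),\qquad \sum_iw_i\psi_i(w)=d .
\end{equation}

\paragraph{Local differential privacy.}
User $i$ holds $x_i$. In each round all users send messages simultaneously. The law of a user's message may depend on her input, on public randomness, and on the entire earlier transcript. The output is a function of the transcript and the public randomness. With the public randomness fixed, the probability (or density) of a transcript $\pi$ factors as $\prod_i\ell_i(\pi,x_i)$. The protocol is \emph{$\varepsilon$-LDP} if its transcript is $\varepsilon$-differentially private~\cite{DMNS}. Equivalently,
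\[
\ell_i(\pi,x)\le e^{\varepsilon}\ell_i(\pi,x')
\]
for all $i,x,x'$ and every prefix $\pi$ of a possible transcript. A user may speak in every round.

\paragraph{Statistical queries.}
In each round an SQ algorithm submits a batch of functions $\phi:\R^d\to[-1,1]$. For each one it receives a number within $\zeta$, the \emph{tolerance}, of $\frac1n\sum_i\phi(x_i)$. It must succeed for every $n$ and every valid way of answering. For a signed measure $\mu$ we write $\mu(\phi)=\int\phi\,d\mu$.

\section{A Lower Bound on the Number of Rounds}
\label{sec:lower}

This section proves the following statement, which contains Theorem~\ref{thm:intro-lower}.

\begin{theorem}
\label{thm:lower}
For every integer $C\ge3$ there are $c_1,c_2>0$ such that, for all $\gamma\le1/100$ and $\kappa\le\gamma^{c_1}$, there are integers $d\le\kappa^{-1/4}$ and $T^*\ge c_2\Lambda/(\sqrt\gamma\log A)$ with the following property. Consider either
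\begin{itemize}
\item[(i)] an SQ algorithm with at most $\kappa^{-C}$ queries per round and tolerance $\kappa^{C}$, or
\item[(ii)] a $1$-LDP protocol for $n\in[\kappa^{-3},\kappa^{-C}]$ users.
\end{itemize}
If it uses at most $T^*$ rounds, then on some $(\kappa,\kappa^5)$-good input of range $2$ in $\R^d$ it finds a $(\kappa,\gamma)$-solution with probability less than $2/3$.
\end{theorem}

\paragraph{Parameters.}
Set
\begin{gather*}
m=100C,\quad k=\Big\lfloor\frac1{5\sqrt\gamma}\Big\rfloor,\quad \sigma=\frac1{2k},\quad s=\Big\lceil\frac{m\Lambda}{\gamma^2}\Big\rceil,\quad W=2\lceil A\rceil,\quad N=\lceil\kappa^{-1/5}\rceil,\\
\lambda=\frac1{2(sW)^m},\quad G=\Big\lfloor\frac{\Lambda}{4\log(1/\lambda)}\Big\rfloor,\quad d=ksNW,\quad T^*=(k-1)G .
\end{gather*}
Then $k\ge2$ and $\gamma\le\frac4{25}\sigma^2$. We have $\Lambda\ge c_1\log100$ and $\log A\le\log\Lambda+\Lambda/c_1$. So a large choice of $c_1$ makes both $\kappa$ and $(\log A)/\Lambda$ as small as we wish in terms of $C$. We may therefore assume that
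\begin{equation}
\label{eq:params}
2s\le\kappa^{-1/20},\qquad d\le\kappa^{-1/4},\qquad 1\le G\le\Lambda,\qquad\lambda^G\ge\kappa^{1/4},\qquad T^*\le1/\kappa,
\end{equation}
and that each quantity written $O(\kappa^{1/4})$ below is at most $\gamma/100$. Since $\log(1/\lambda)=O_C(\log A)$, the number $T^*$ is as large as claimed.

\paragraph{The construction.}
Index the coordinates of $\R^d$ by $(j,l,a,c)\in[k]\times[s]\times[N]\times\Z_W$. We call $j$ the \emph{layer} and $l$ the \emph{slot}. The $W$ coordinates that share $(j,l,a)$ form a \emph{block}. A \emph{key} is a map $\theta:[s]\times[N]\to\Z_W$, and the \emph{offset} of a coordinate under $\theta$ is $c-\theta(l,a)$.

The instance depends on independent uniform keys $\theta_1,\dots,\theta_{T^*+1}$. Let $t_j=1+(j-1)G$. A coordinate in layer $j$ is \emph{low} if its offset under $\theta_{t_j}$ lies in $\{0,\dots,W/2-1\}$, and \emph{high} otherwise. The last layer is split by the last key, since $t_k=T^*+1$.

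For each \emph{link} $j\in[k-1]$, \emph{generation} $g\in\{0,\dots,G\}$ and slot $l$, we define a distribution $q^{j,g}_l$ on the coordinates of slot $l$. Pick $a\in[N]$ uniformly and pick layer $j$ or layer $j+1$ by a fair coin. Then pick a coordinate of the resulting block as follows.
\begin{center}
\begin{tabular}{l|l|l}
generation & in layer $j$ & in layer $j+1$\\ \hline
$g=0$ & uniform & uniform\\
$0<g<G$ & uniform among high & with probability $\frac12$ uniform, and otherwise\\
 & & the coordinate with offset $0$ under $\theta_{t_j+g}$\\
$g=G$ & uniform among high & uniform among low
\end{tabular}
\end{center}
Generation $G$ forms the actual link, and the earlier generations are decoys. Every generation $g<G$ picks each coordinate of a block in layer $j+1$ with probability at least $1/(2W)$. Comparing consecutive generations in the table gives, pointwise,
\begin{equation}
\label{eq:ratio}
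|q_l^{j,g}-q_l^{j,g-1}|\le Wq_l^{j,g-1}\qquad(1\le g\le G).
\end{equation}

Let $Q^{j,g}=\bigotimes_{l}q_l^{j,g}$, a distribution on $s$-tuples of coordinates. For $g\ge1$, expand it around the preceding generation:
\begin{equation}
\label{eq:expand}
Q^{j,g}=\sum_{I\subseteq[s]}\ \bigotimes_{l\in I}\big(q_l^{j,g}-q_l^{j,g-1}\big)\otimes\bigotimes_{l\notin I}q_l^{j,g-1}=:Q^{j,g}_{\le}+Q^{j,g}_{>}.
\end{equation}
Here $Q^{j,g}_\le$ collects the terms with $|I|\le m$, and $Q^{j,g}_>$ collects the rest. We insert each generation and subtract its low-degree part from the previous one:
\begin{equation}
\label{eq:mask}
D^{j,g}:=Q^{j,0}+\sum_{r=1}^g\lambda^rQ^{j,r}_>
=\sum_{r=0}^{g-1}\lambda^r\big(Q^{j,r}-\lambda Q^{j,r+1}_\le\big)+\lambda^gQ^{j,g}.
\end{equation}

\begin{lemma}
\label{lem:mask}
Each $D^{j,g}$ is a probability distribution, and
$\lambda^GQ^{j,G}\le D^{j,G}\le2\sum_{r=0}^G\lambda^rQ^{j,r}$.
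\end{lemma}
\begin{proof}
Each term of~\eqref{eq:expand} with $I\ne\emptyset$ has total mass zero, so $D^{j,g}$ has mass one. By~\eqref{eq:ratio}, $|Q_\le^{j,r+1}|\le\sum_{i\le m}(sW)^iQ^{j,r}\le Q^{j,r}/\lambda$. Hence $0\le Q^{j,r}-\lambda Q_\le^{j,r+1}\le2Q^{j,r}$, and all the claims follow from the second expression in~\eqref{eq:mask}.
\end{proof}

The hard distribution $\cP$ on $\R^d$ picks one of the following $k+1$ types uniformly. All signs are independent and uniform.
\begin{itemize}
\item \emph{Source:} $e_u/\sqrt{1-\sigma}$, for a uniform low coordinate $u$ of layer $1$.
\item \emph{Link $j$:} $s^{-1/2}\sum_l\pm e_{u_l}$, where $(u_1,\dots,u_s)\sim D^{j,G}$.
\item \emph{Sink:} $W^{-1/2}\sum_{u\in B}\pm e_u$, for a uniform block $B$ of layer $k$.
\end{itemize}
It then adds a perturbation drawn uniformly from $[-\kappa,\kappa]^d$, whose only purpose is to make the input good. The input $P$ consists of $n$ independent samples from $\cP$.

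\paragraph{Analysis.}
For $t\ge1$, define $\cP^t$ in the same way as $\cP$, but let link $j$ use $D^{j,g}$ with $g=\min\{G,\max\{0,t-t_j\}\}$. Then \emph{$\cP^t$ depends only on $\theta_1,\dots,\theta_t$}. The central lemma says that a query chosen with knowledge of $t-1$ keys cannot tell $\cP$ from $\cP^t$. Thus a round reveals at most one new key.

\begin{lemma}[One key per round]
\label{lem:hide}
Fix $\theta_1,\dots,\theta_{t-1}$ and $\phi:\R^d\to[-1,1]$. In expectation over the remaining keys,
\[
\E\,\big|\cP(\phi)-\cP^t(\phi)\big|\le\kappa^{4C}.
\]
\end{lemma}
\begin{proof}
Averaging over the signs and the perturbation turns $\phi$ into a function $\bar\phi$ on $s$-tuples of coordinates, with $|\bar\phi|\le1$. By~\eqref{eq:mask},
\[
\cP(\phi)-\cP^t(\phi)=\frac1{k+1}\sum_{j,\,g\ge1:\ t_j+g>t}\lambda^gQ_>^{j,g}(\bar\phi).
\]
There are at most $T^*$ terms. Fix one, put $t'=t_j+g-1\ge t$, and condition on all keys except $\theta_{t'}$ and $\theta_{t'+1}$. Let $\vartheta_l$ denote the entries of these two keys in slot $l$. The variables $\vartheta_1,\dots,\vartheta_s$ are independent.

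The distributions $q_l^{j,g-1}$ and $q_l^{j,g}$ are functions of $\vartheta_l$, and they have the same mean $\bar q_l$. Indeed, if $g=1$, both means are uniform. If $g\ge2$, their parts in layer $j$ are equal and fixed by the conditioning, while both parts in layer $j+1$ have uniform mean.

Let $q$ be either of the two distributions, and let $\varphi$ be a function on the coordinates of slot $l$. Jensen's inequality gives $\E\,q(\varphi)^2\le\bar q_l(\varphi^2)$. Moreover, $q(\varphi)=\frac1N\sum_aq(\varphi\mid a)$, and the $a$th term depends only on the key entries at $(l,a)$. These terms are independent, so
\[
\operatorname{Var}q(\varphi)\le\frac1{N^2}\sum_a\E\,q(\varphi^2\mid a)=\frac{\bar q_l(\varphi^2)}N .
\]
As operators from $L_2(\bar q_l)$ to $L_2(\vartheta_l)$, the map $\varphi\mapsto q_l^{j,g-1}(\varphi)$ therefore has norm at most $1$, and the map $\varphi\mapsto(q_l^{j,g}-q_l^{j,g-1})(\varphi)$ has norm at most $2/\sqrt N$.

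Norms of operators between Hilbert spaces multiply under tensor products. So the term $I$ of~\eqref{eq:expand}, applied to $\bar\phi$, has $L_2$ norm at most $(2/\sqrt N)^{|I|}$. By~\eqref{eq:params} we have $2s/\sqrt N\le\kappa^{1/20}\le1/2$, and hence
\[
\E\,|Q_>^{j,g}(\bar\phi)|\le\sum_{r>m}\Big(\frac{2s}{\sqrt N}\Big)^r\le\kappa^{m/20}=\kappa^{5C}.
\]
Summing over at most $T^*\le1/\kappa$ terms proves the lemma.
\end{proof}

It remains to show that a solution depends on the last key. For a matrix $M$, let $\hi_j$ and $\lo_j$ be the averages of its diagonal entries over the high and the low coordinates of layer $j$. We say that $M\succ0$ \emph{finds the last key} if its diagonal averages at most $1+\sigma/40$ on every block of layer $k$, and yet $\hi_k\ge1+\sigma/20$.

\begin{lemma}[Solutions find the last key]
\label{lem:geometry}
Fix the keys and let $\kappa^{-3}\le n\le\kappa^{-5C}$. With probability at least $0.9$, the input $P\sim\cP^n$ is $(\kappa,\kappa^5)$-good with range $2$, and every $(\kappa,\gamma)$-solution for $P$ finds the last key.
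\end{lemma}

In outline, the source forces $\lo_1\le1-\sigma$ and the links force $\hi_j+\lo_{j+1}\le2$. A matrix chosen without the last key has $\hi_k$ at most about $1$, because of the sink. Its mean eigenvalue is then at most about $1-\sigma/(2k)=1-\sigma^2$. With all the keys, one can take eigenvalues $1\pm\sigma$, whose geometric mean is about $1-\sigma^2/2$. The gap between these two values exceeds $\gamma$.

Appendix~\ref{app:lower} proves Lemma~\ref{lem:geometry} and deduces Theorem~\ref{thm:lower}.

\section{A Locally Private Algorithm for Approximating the John Ellipsoid}
\label{sec:upper}

We now match the lower bound. The following statement contains Theorem~\ref{thm:intro-upper}.

\begin{theorem}
\label{thm:upper}
Let $\gamma,\kappa\in(0,1/2]$ and $\ell=\log(1/(\kappa\gamma))$, and let $P$ be $(\kappa,\tau)$-good with range $R$. Algorithm~\ref{alg:main} can be run as an SQ algorithm with $O\big(\ell\gamma^{-1/2}\log^3(\ell/\gamma)\big)$ rounds, at most $d^2$ queries per round, and tolerance $1/\mathrm{poly}(d,\frac1\kappa,\frac1\gamma,\frac{R^2}\tau)$. Its output $E=E(M)$ satisfies
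\[
E\subseteq K_S,\qquad K\subseteq\sqrt{(1+\gamma)d}\,E,\qquad\vol(E)\ge e^{-\gamma d/2}\vol(E^*)
\]
for some $|S|\ge(1-\kappa)n$. For $\varepsilon,\beta\in(0,1]$ it can also be run as a polynomial-time $\varepsilon$-LDP protocol with the same number of rounds. The guarantee then holds with probability at least $1-\beta$, provided that $n\ge\mathrm{poly}(d,\frac1\kappa,\frac1\gamma,\frac{R^2}\tau,\frac1\varepsilon,\log\frac2\beta)$.
\end{theorem}

\paragraph{The algorithm.}
Let $j_*=6+\lceil\frac12\log_2(1/\gamma)\rceil$ and $h_*=2^{-j_*}$. Let $L$ be the least positive integer with
\begin{equation}
\label{eq:L}
2^L\ge L^2h_*^{-6}/\kappa,\qquad\text{and set}\qquad\xi=h_*^8/L .
\end{equation}
Then $6j_*\le L=O(\ell)$. The algorithm reaches the data through a procedure $\textsc{Oracle}(w)$, which takes one round. Its answer $\widehat M$ is \emph{valid} if
\[
\Sigma(w)^{-1}\preceq\widehat M\preceq(1+\xi)\Sigma(w)^{-1}.
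\]
We write $\textsc{Scores}(w)$ for the numbers $\widehat\psi_i=x_i^\top\widehat Mx_i$ obtained from one such call.

The algorithm maintains a set $S$ of \emph{live} constraints. It seeks weights of mass close to $d$ under which all live scores are at most $1$. An outer iteration shrinks the weights by a factor $1-h$ and replaces the removed mass using multiplicative weights $v$. The replacement is computed by \textsc{Step}, as an approximate fixed point that accounts for its own effect on the scores. This computation needs all live scores to be at most $1+O(h)$, which \textsc{Fill} ensures. A constraint that asks for too much weight is removed from $S$.

\begin{algorithm}[htb]
\caption{John Ellipsoid Approximation in Few Rounds}
\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets[n]$;\quad $w\gets\textsc{Fill}(0,\,d/n,\,1)$
\For{$j=6$ (repeated $\lceil\log_2L\rceil$ times) and then $j=7,\dots,j_*$}\Comment{one phase}
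  \State $h\gets2^{-j}$;\quad $\alpha\gets1/(32h)$;\quad $T\gets8j/h$;\quad $w^0\gets w$;\quad $v_i\gets d/n$ for all $i$
  \For{$t=1,\dots,T$}
    \State $b\gets(1-h)\cdot\textsc{Fill}(w^{t-1},\,h^3d/n,\,1+2h)$
    \State $w^t\gets$ the average of the results of $L$ successive calls to $\textsc{Step}(b)$
  \EndFor
  \State $w\gets(1+h^2)\cdot\frac1T\sum_{t=1}^Tw^t$
\EndFor
\State \Return $M=\textsc{Oracle}(w)/(1+\xi)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Subroutines (the variables $S,v,j,h,\alpha$ are shared)}
\label{alg:sub}
\begin{algorithmic}[1]
\Procedure{Fill}{$w,y_0,c$}
  \State $B\gets S$;\quad $y\gets y_0\mathbf 1_S$
  \For{$L$ iterations}
    \State $\widehat\psi\gets\textsc{Scores}(w+y)$;\quad $B\gets\{i\in B:\widehat\psi_i>c\}$;\quad $y_i\gets2y_i$ for $i\in B$
  \EndFor
  \State $S\gets S\setminus B$;\quad \Return $w+y$
\EndProcedure
\Procedure{Step}{$b$}
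  \State $z_i\gets v_i$ for $i\in S$, and $z_i\gets0$ for $i\notin S$
  \For{$\lceil j\log(1/\xi)\rceil$ iterations}
    \State $\widehat\psi\gets\textsc{Scores}(b+hz)$;\quad $z_i\gets v_i\big(1-4\alpha(\widehat\psi_i-1)\big)^{-(1-1/j)}$ for $i\in S$
  \EndFor
  \State $\widehat\psi\gets\textsc{Scores}(b+hz)$;\quad $v_i\gets v_i\exp\big(\alpha(\widehat\psi_i-1)\big)$ for $i\in S$
  \State $S\gets\{i\in S:v_i\le2^Ld/n\}$;\quad \Return $b+hz$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy.}
The weights are never normalized, so each user can compute her own state from her input and the earlier oracle answers. Every entry of $\Sigma(w)$ is thus an average of quantities known to individual users. They clip these quantities and add Laplace noise, which gives privacy on all inputs. Appendix~\ref{app:upper} gives the calibration.

\paragraph{Utility analysis.}
In the next three lemmas all oracle answers are assumed valid. The first two describe the subroutines and are proved in Appendix~\ref{app:upper}.

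\begin{lemma}
\label{lem:fill}
For $c\ge1$, the call $\textsc{Fill}(w,y_0,c)$ removes at most $4d/(2^Ly_0)$ constraints. It returns $\widetilde w$ with $|\widetilde w|\le|w|+ny_0+2Ld$ and $\psi_i(\widetilde w)\le c$ for all live $i$. If $c=1+2h$ and initially $\psi_i(w)\le c/(1-h)$ for all live $i$, then also $f(\widetilde w)\le f(w)+ny_0$.
\end{lemma}

\begin{lemma}
\label{lem:step}
Suppose that $\psi_i(b)\le1+4h$ for all live $i$. Let $\textsc{Step}(b)$ change $v$ to $v^+$ and return $u=b+hz$. Then it removes at most $4n/(2^Lh)$ constraints, $|v^+|\le|v|+d/h$, and
\[
|v^+|-|v|\le\alpha\langle\psi(u)-\mathbf 1,z\rangle+\frac{9j\xi}h|v| .
\]
Throughout the call, $z_i\le4v_i$ for all $i$.
\end{lemma}

Say that $w$ has \emph{excess} $\eta\ge0$ if $|w|\le(1+\eta)d$ and $\psi_i(w)\le1$ for all live $i$. A phase with about $1/h$ outer iterations drives the excess towards $h^2$, which is the origin of the square root in the round count.

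\begin{lemma}
\label{lem:phase}
A phase that starts with excess $\eta$ ends with excess $\eta/32+5h^2$.
\end{lemma}
\begin{proof}
Since $w^t\ge b$, induction and Lemma~\ref{lem:fill} give $\psi_i(w^t)\le\psi_i(b)\le\frac{1+2h}{1-h}\le1+4h$ for live $i$. So the hypotheses of both lemmas hold at every call. Note that $T\le h^{-2}$, $hT\ge48$ and $1/(\alpha T)=4h^2/j\le\frac23h^2$.

Let $\bar w=\frac1T\sum_{t=1}^Tw^t$, which is the average of all $TL$ results $u$ of \textsc{Step}. If $i$ is live at the end, then $v_i$ has grown by a factor of at most $2^L$, so $\alpha\sum_u(\psi_i(u)-1)\le L$. By convexity, $\psi_i(\bar w)\le1+h^2$.

Next we bound $|\bar w|$. In iteration $t$ write $b=(1-h)\widetilde w$. For $u=b+hz$ we have $u-\widetilde w=\frac h{1-h}(z-u)$. Convexity gives $f(u)-f(\widetilde w)\le\langle\nabla f(u),u-\widetilde w\rangle$, which by~\eqref{eq:euler} rearranges to
\[
|u|-d\le\frac{1-h}h\big(f(\widetilde w)-f(u)\big)-\langle\psi(u)-\mathbf 1,z\rangle .
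\]
Average this over all calls. Lemma~\ref{lem:fill} gives $f(\widetilde w)\le f(w^{t-1})+h^3d$, and the mean of $f(u)$ within iteration $t$ is at least $f(w^t)$. Therefore
\begin{equation}
\label{eq:mass}
|\bar w|-d\le\frac{1-h}{hT}\big(f(w^0)-f(w^T)\big)+h^2d-\frac1{TL}\sum_u\langle\psi(u)-\mathbf 1,z\rangle .
\end{equation}

By Lemma~\ref{lem:step}, $|v|\le2TLd/h$ throughout the phase. The error terms in that lemma thus add up to at most $18j\xi T^2L^2d/h^2\le18jh^2Ld\le Ld$. Since $|v|$ starts at $d$ and stays nonnegative, telescoping gives $\alpha\sum_u\langle\psi(u)-\mathbf 1,z\rangle\ge-2Ld$.

For the first term of~\eqref{eq:mass}, convexity and~\eqref{eq:euler} give
\[
f(w^0)-f(w^T)\le|w^0|-d+\sum_i\big(\psi_i(w^0)-1\big)w_i^T .
\]
Constraints that were live at the start contribute at most $0$ to the sum. The others have $w_i^T=(1-h)^Tw_i^0$, so together they contribute at most $e^{-hT}d\le h^2d$. Hence
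\[
\frac{|\bar w|}d\le1+\frac{\eta+h^2}{48}+h^2+\frac43h^2\le1+\frac\eta{48}+3h^2 .
\]
Multiplying $\bar w$ by $1+h^2$ gives the claim.
\end{proof}

Appendix~\ref{app:upper} chains the phases, counts the removed constraints and implements the oracle.

\section{Extensions to Minimum-Volume Enclosing Ellipsoids}
\label{sec:extensions}

As in~\cite{MSO}, polarity turns our problem into an enclosing problem. The polar of $E(M)$ is $\{x:x^\top Mx\le1\}$, and its volume is proportional to $\det(M)^{-1/2}$. Thus $M$ is a $(\kappa,\gamma)$-solution exactly when this ellipsoid contains at least $(1-\kappa)n$ input points and its volume is at most $e^{\gamma d/2}$ times that of the smallest origin-centered ellipsoid containing all of them. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore apply, with the same hypotheses, to the trimmed centered enclosing problem.

If the volume itself must be within a factor $2$ of optimal, then both problems need polynomially many rounds in the dimension. Take $\kappa=\gamma^{c_1}$ in Theorem~\ref{thm:lower}. Since $d\ge s\ge\gamma^{-2}$, a $\kappa$-trimmed factor-$2$ approximation is a $(\kappa,\gamma)$-solution. Under the resource bounds of that theorem, it needs more than
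\[
T^*\ge k-1\ge\gamma^{-1/2}/20\ge d^{2/c_1}/20
\]
rounds.

\section{Conclusion}

On good inputs, with polynomial resources, $\gamma\le1/100$ and $\kappa$ polynomially small in $\gamma$, the trimmed John ellipsoid takes $\widetilde\Theta(\log(1/\kappa)/\sqrt\gamma)$ rounds in both the local and the SQ model. The upper bound uses only weighted covariance matrices, while the lower bound allows arbitrary queries. In this regime, higher-order information can therefore save at most a factor $O(\log^4A)$ in rounds.

Two questions remain open. Our construction needs $\kappa\le\gamma^{c_1}$, and we do not know the round complexity when $\kappa$ is fixed and $\gamma$ tends to zero. We also do not know how quickly the number of rounds falls once the number of users is superpolynomial in $d/\kappa$.

\appendix

\section{Proofs for the Lower Bound}
\label{app:lower}

\subsection{Geometry of the Hard Instance}

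\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
The perturbation has norm at most $\kappa\sqrt d\le\kappa^{7/8}$, and $\sigma\le1/4$. So every point has norm at most $2$. We establish three events, each of probability at least $0.99$, and then combine them.

\medskip\noindent\emph{Goodness.}
A unit vector $v$ has an entry of magnitude at least $d^{-1/2}$. Because of the perturbation, $\langle x,v\rangle$ has density at most $\sqrt d/(2\kappa)$ under $\cP$. Hence the slab $\{x:\langle x,v\rangle^2<2\kappa^5/d\}$ has probability at most $\sqrt2\kappa^{3/2}<\kappa/4$.

Slabs are intersections of two halfspaces and have VC dimension $O(d)$. By uniform convergence~\cite{VC}, as also used in~\cite{MSO}, a sample of size $O(d\Lambda/\kappa^2)$ estimates the probabilities of all slabs to within $\kappa/4$, with probability at least $0.99$. Since $n\ge\kappa^{-3}$, the input is then $(\kappa,\kappa^5)$-good.

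\medskip\noindent\emph{A large feasible ellipsoid.}
Call a coordinate of layer $j+1$ \emph{marked} if it has offset $0$ under $\theta_{t_j+g}$ for some $0<g<G$. Let $M^\circ$ be the diagonal matrix with entry $1-2\sigma$ on marked coordinates, $1+\sigma$ on unmarked high coordinates, and $1-\sigma$ on unmarked low coordinates. Its average on each block is at most $1$. Before the perturbation, every source or sink point satisfies $x^\top M^\circ x\le1$.

The mean diagonal entry of $M^\circ$ under $q_l^{j,g}$ is at most $1$ for every $g$. This is clear for $g=0$. For $0<g<G$ and for $g=G$ the mean is at most, respectively,
\[
\tfrac12(1+\sigma)+\tfrac14+\tfrac14(1-2\sigma)=1\qquad\text{and}\qquad\tfrac12(1+\sigma)+\tfrac12(1-\sigma)=1 .
\]
For an unperturbed point formed from $Q^{j,g}$, the value $x^\top M^\circ x$ is an average of $s$ independent entries lying in an interval of length at most $1$. By Hoeffding's inequality it exceeds $1+\gamma/2$ with probability at most $e^{-s\gamma^2/2}\le\kappa^{50C}$. By Lemma~\ref{lem:mask}, this probability is at most $4\kappa^{50C}$ under $D^{j,G}$.

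The perturbation changes $x^\top M^\circ x$ by $O(\kappa^{7/8})\le\gamma/2$. A union bound shows that, with probability at least $0.99$, the matrix $M^\circ/(1+\gamma)$ satisfies all $n$ constraints.

At most a fraction $G/W\le\gamma/2$ of the coordinates are marked. Marking lowers the logarithm of an entry by at most $\log\frac{1+\sigma}{1-2\sigma}<1$. Therefore every $(\kappa,\gamma)$-solution $M$ satisfies
\[
\frac1d\log\det M\ge\frac12\log(1-\sigma^2)-\frac\gamma2-\gamma-\gamma\ge-\frac8{15}\sigma^2-\frac25\sigma^2=-\frac{14}{15}\sigma^2 .
\]
By the inequality of arithmetic and geometric means,
\begin{equation}
\label{eq:trace}
\frac1{2k}\sum_{j=1}^k(\lo_j+\hi_j)=\frac{\tr M}d\ge1-\frac{14}{15}\sigma^2 .
\end{equation}

\medskip\noindent\emph{Constraints that survive trimming.}
By Lemma~\ref{lem:mask}, $D^{j,G}$ is a mixture in which $Q^{j,G}$ has weight $\lambda^G$. For the analysis, label each sample by the component that produced it. We consider the following classes of samples: the source, the component $Q^{j,G}$ of each link, and the sink restricted to each single block. There are $k+sN\le d$ classes, and by~\eqref{eq:params} each has probability at least $\kappa^{1/2}$.

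For a class, let $X$ be the expectation of $xx^\top$ before the perturbation. It is diagonal, thanks to the random signs. For the three kinds of class, $\tr(MX)$ equals, respectively,
\[
\frac{\lo_1}{1-\sigma},\qquad\frac{\hi_j+\lo_{j+1}}2,\qquad\text{the average diagonal entry of $M$ on the block.}
\]

By the Chernoff bound, a class has at least $\kappa^{1/2}n/2$ samples except with probability $e^{-\kappa^{1/2}n/8}$. Given that it does, Chebyshev's inequality shows that its unperturbed empirical second moment is within $\kappa^{1/2}$ of $X$ in Frobenius norm, except with probability $O(\kappa^{3/2})$. With probability at least $0.99$, both statements hold for all classes.

A solution $M$ violates at most $\kappa n$ constraints, hence at most a fraction $2\kappa^{1/2}$ of each class. Let $\widehat X$ be the average of $x_ix_i^\top$ over the satisfied constraints of a class. Then $\tr(M\widehat X)\le1$ and $\|\widehat X-X\|_2\le\nu$, where $\nu=O(\kappa^{1/2})$ does not depend on $M$. Writing $\nu'=\nu\tr M$, we obtain $\tr(MX)\le1+\nu'$ for every class.

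\medskip\noindent\emph{Combining the events.}
The source and link inequalities add up to
\begin{equation}
\label{eq:chain}
\sum_{j=1}^k(\lo_j+\hi_j)\le(2k-1-\sigma)(1+\nu')+\hi_k .
\end{equation}
The sink inequalities give $\hi_k\le2(1+\nu')$. Thus $\tr M\le2d(1+\nu\tr M)$. Since $d\nu=O(\kappa^{1/4})$, it follows that $\tr M\le4d$ and $\nu'\le4d\nu\le\gamma/100\le\sigma^2/60$.

Every block of layer $k$ therefore has average at most $1+\sigma/40$. Finally, \eqref{eq:trace}, \eqref{eq:chain} and $2k\sigma=1$ give
\[
\hi_k\ge1+\sigma-\frac{14}{15}\sigma-2k\nu'\ge1+\frac\sigma{15}-\frac\sigma{60}=1+\frac\sigma{20}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:guess}
A random matrix that is independent of $\theta_{T^*+1}$ finds the last key with probability at most $0.1$.
\end{lemma}
\begin{proof}
Fix $M\succ0$ whose diagonal averages at most $1+\sigma/40$ on every block of layer $k$. Over the choice of the last key, $\hi_k$ is an average of $sN$ independent variables with values in $[0,4]$ and means at most $1+\sigma/40$. By Chebyshev's inequality, it reaches $1+\sigma/20$ with probability at most $6400/(sN\sigma^2)\le0.1$.
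\end{proof}

\subsection{Proof of the Main Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm succeeds with probability at least $2/3$ on all the inputs in question. Draw the keys and then draw $P\sim\cP^n$, taking $n=\lceil\kappa^{-4C}\rceil$ in case~(i). By Lemma~\ref{lem:geometry}, the output finds the last key with probability at least $0.6$.

In each case we define a simulation in which round $t$ uses only $\cP^t$ and the earlier transcript. By induction, the simulated transcript before round $t$ is a function of $\theta_1,\dots,\theta_{t-1}$ and independent randomness. After at most $T^*$ rounds the output is independent of the last key, so by Lemma~\ref{lem:guess} it finds that key with probability at most $0.1$. We show that the real and simulated runs can be coupled, with the same keys, so as to agree with probability at least $0.9$. This is a contradiction.

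\medskip\noindent\emph{(i) Statistical queries.}
The simulation answers a query $\phi$ in round $t$ with $\cP^t(\phi)$. The real oracle gives the same answer when it is valid, and the exact average otherwise.

Consider one simulated query. By Lemma~\ref{lem:hide} and Markov's inequality, $|\cP^t(\phi)-\cP(\phi)|>\kappa^C/2$ with probability at most $2\kappa^{3C}$. Given the keys, the query is independent of $P$. So by Chebyshev's inequality its empirical average differs from $\cP(\phi)$ by more than $\kappa^C/2$ with probability at most $4\kappa^{2C}$. There are at most $\kappa^{-C-1}$ queries. With probability at least $0.9$, all simulated answers are therefore valid and the two runs coincide.

\medskip\noindent\emph{(ii) Local protocols.}
Fix the public randomness. Let $\pi$ be the transcript before round $t$. For user $i$ and a possible next message $y$ of hers, set
\[
g(x)=\frac{\ell_i(\pi,x)}{\ell_i(\pi,0)},\qquad g_y(x)=\frac{\ell_i((\pi,y),x)}{\ell_i((\pi,y),0)} .
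\]
Both functions take values in $[1/e,e]$ by privacy. Let $\mu$ be the law of her next message given $\pi$ and input $0$.

Given the keys, the inputs are independent, and they remain so given $\pi$ because its likelihood factors over the users. Hence the messages of round $t$ are conditionally independent. That of user $i$ has density $\cP(g_y)/\cP(g)$ with respect to $\mu$.

The simulation uses the density $\cP^t(g_y)/\cP^t(g)$ instead. This is legitimate because $\cP^t$ is a probability distribution, by Lemma~\ref{lem:mask}. The two densities differ by at most
\[
e\,\big|(\cP-\cP^t)(g_y)\big|+e^3\,\big|(\cP-\cP^t)(g)\big| .
\]
If $\pi$ is the simulated transcript and $y\sim\mu$, then $g$ and $g_y$ depend only on $\theta_1,\dots,\theta_{t-1}$ and independent randomness. Apply Lemma~\ref{lem:hide} to $g/e$ and $g_y/e$. The expected total variation distance between the two laws of this message is then at most $e^4\kappa^{4C}$. Couple the runs message by message until they first differ. They disagree with probability at most $e^4nT^*\kappa^{4C}\le0.1$.
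\end{proof}

\section{Proofs for the Private Algorithm}
\label{app:upper}

Throughout this appendix $h=2^{-j}\le1/64$ and $\xi\le h^8$. A valid oracle answer gives $\psi_i\le\widehat\psi_i\le(1+\xi)\psi_i$.

\subsection{The Two Subroutines}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Scores only decrease during the call. So a constraint that leaves $B$ has final score at most $c$.

A constraint that is about to be doubled has $\psi_i(w+y)\ge c/(1+\xi)\ge1/2$. By~\eqref{eq:euler}, these constraints satisfy $\sum_{i\in B}y_i\le2d$, which proves the bound on $|\widetilde w|$. In the last iteration each of them has $y_i=2^{L-1}y_0$, which proves the bound on the number removed.

For the last claim, adding the initial $y$ raises $f$ by at most $ny_0$. Consider a doubling from $y$ to $y'\le2y$, and let $i$ be doubled. By monotonicity and convexity,
\begin{align*}
\psi_i(w+y')&\ge\psi_i(w+2y)\ge2\psi_i(w+y)-\psi_i(w)\\
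&\ge(1+2h)\Big(2-2\xi-\frac1{1-h}\Big)\ge(1+2h)(1-1.1h)\ge1 .
\end{align*}
Hence $f(w+y')-f(w+y)\le\langle\nabla f(w+y'),y'-y\rangle\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
All indices below range over the constraints that are live at the start of the call. Put $q=1-1/j$ and
\[
r_i(z)=\alpha\big(\psi_i(b+hz)-1\big)\in[-\alpha,\tfrac18],\qquad p_i(z)=1-4r_i(z)\in[\tfrac12,2^j].
\]
Let $\widehat r_i$ and $\widehat p_i$ be the same expressions with $\widehat\psi_i$ in place of $\psi_i$. Then $0\le\widehat r_i-r_i\le2\alpha\xi$, so $\widehat p_i\ge1/4$ and $|\log(\widehat p_i/p_i)|\le\xi/h$. In particular, $z_i\le4v_i$ throughout.

\medskip\noindent\emph{The loop finds an approximate fixed point.}
Each $p_i$ is positive, concave and non-decreasing on $z\ge0$. Thus $p_i(az)\le ap_i(z)$ for $a\ge1$. It follows that the map $\Psi(z)_i=v_ip_i(z)^{-q}$ is a $q$-contraction in the metric $D(z,z')=\max_i|\log(z_i/z_i')|$.

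An iteration replaces $z$ by $z'$ with $D(z',\Psi(z))\le\xi/h$. Hence
\[
D(z',\Psi(z'))\le\xi/h+qD(z,z')\le qD(z,\Psi(z))+2\xi/h .
\]
Initially $D(v,\Psi(v))\le j$. After $\lceil j\log(1/\xi)\rceil$ iterations,
\[
D(z,\Psi(z))\le j\xi+2j\xi/h\le\delta:=3j\xi/h<1/100 .
\]

\medskip\noindent\emph{A scalar inequality.}
The function $\chi(r)=(1-4r)^q-(1-r)$ is concave on $[-\alpha,\frac18]$, with $\chi(0)=0$ and $\chi'(0)<0$. Since $(1+4\alpha)^{1/j}\le2$ and $\alpha\ge2$, we also have $\chi(-\alpha)\ge\frac12(1+4\alpha)-(1+\alpha)\ge0$. So $\chi\ge0$ on $[-\alpha,0]$ and $\chi\le0$ on $[0,\frac18]$. On the whole interval this gives
\[
e^r-1\le\frac r{1-r}\le r(1-4r)^{-q},\qquad|r|(1-4r)^{-q}\le1 .
\]
At the final $z$ we have $e^{\widehat r_i}\le3/2$, and so $e^{\widehat r_i}-e^{r_i}\le3\alpha\xi\le\delta$. Therefore
\[
v_i^+-v_i\le v_i(e^{r_i}-1)+\delta v_i\le r_i\Psi(z)_i+\delta v_i\le r_iz_i+3\delta v_i .
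\]
The last step uses $|r_i|\,|\Psi(z)_i-z_i|\le(e^\delta-1)|r_i|\Psi(z)_i\le2\delta v_i$. Summing over $i$ proves the displayed inequality of the lemma.

\medskip\noindent\emph{Growth of $v$.}
Let $H=\{i:\widehat r_i>0\}$ be the set on which $v$ increases. For $i\in H$ we have $\psi_i(u)\ge1/(1+\xi)$ and $p_i\le1+4\alpha\xi$, so $z_i\psi_i(u)\ge v_i/2$. Since $u\ge hz$, \eqref{eq:euler} gives $\sum_{i\in H}v_i\le2d/h$. As $v_i^+\le\frac32v_i$, it follows that $|v^+|\le|v|+d/h$. A removed constraint lies in $H$ and has $v_i\ge2^{L-1}d/n$, so at most $4n/(2^Lh)$ constraints are removed.
\end{proof}

\subsection{Proof of the Main Private Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first assume that all oracle answers are valid, and then implement the oracle.

\medskip\noindent\emph{Removed constraints.}
By Lemmas~\ref{lem:fill} and~\ref{lem:step}, an outer iteration removes at most $4n2^{-L}(h^{-3}+L/h)\le8Ln2^{-L}h^{-3}$ constraints. A phase has at most $h^{-2}$ outer iterations, and there are at most $L$ phases. The initial call to \textsc{Fill} removes at most $4n2^{-L}$ constraints. By~\eqref{eq:L}, the total is at most
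\[
n2^{-L}(8L^2h_*^{-5}+4)\le n2^{-L}L^2h_*^{-6}\le\kappa n .
\]
This count also applies to any initial part of the run in which the answers have been valid.

\medskip\noindent\emph{Accuracy.}
The initial call returns weights of excess $2L$. By Lemma~\ref{lem:phase}, the phases with $h=2^{-6}$ reduce the excess to $2L^{-4}+6h^2\le8h^2$. Each later phase starts with excess $32h^2$ and ends with excess $6h^2\le8h^2$. So the final weights satisfy $(1+\xi)|w|\le(1+\xi)(1+8h_*^2)d\le(1+\gamma)d$.

The output satisfies $\Sigma(w)\preceq M^{-1}\preceq(1+\xi)\Sigma(w)$. Hence $x_i^\top Mx_i\le1$ for $i\in S$, that is, $E\subseteq K_S$. Every $x\in K$ has $x^\top M^{-1}x\le(1+\xi)|w|\le(1+\gamma)d$, which is the outer containment. The volume bound follows from
\[
\det(M^*M^{-1})^{1/d}\le\frac{\tr(M^*M^{-1})}d\le\frac{1+\xi}d\sum_iw_i\,x_i^\top M^*x_i\le1+\gamma .
\]

\medskip\noindent\emph{Rounds.}
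A phase makes $O(TLj\log(1/\xi))=O(2^jj^2L\log(1/\xi))$ oracle calls. The total is
\[
O\big(L(2^{j_*}j_*^2+\log L)\log(1/\xi)\big)=O\big(\ell\gamma^{-1/2}\log^3(\ell/\gamma)\big).
\]

\medskip\noindent\emph{Bounds on the queried weights.}
Every queried vector gives weight at least $h_*^3d/(2n)$ to each live constraint. For any unit vector $x$, goodness leaves at least $(1-\frac32\kappa)n\ge n/4$ live constraints with $\langle x_i,x\rangle^2\ge2\tau/d$. Every queried matrix therefore satisfies
\begin{equation}
\label{eq:floor}
\Sigma(w)\succeq\tfrac14h_*^3\tau I .
\end{equation}

Let $U=2^Ld/n$. The initial call to \textsc{Fill} produces weights at most $U$. Each later call adds at most $h^3U$ to a weight, and $z_i\le4U$ in \textsc{Step}. So an outer iteration preserves any upper bound on the weights that is at least $5U$. The product of the factors $1+h^2$ over all phases is at most $L$. Hence every queried weight is at most $6LU$.

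\medskip\noindent\emph{The oracle from statistical queries.}
Let $Z=6L2^LdR^2$. For $a\le a'$, query the function that maps $x_i$ to $nw_ix_{ia}x_{ia'}/Z$, clipped to $[-1,1]$. This is a legitimate query, since $nw_i$ is a function of $x_i$ and the earlier answers. By the previous paragraph, clipping has no effect as long as those answers were valid. Use the tolerance
\[
\zeta=\frac{\xi h_*^3\tau}{12dZ}.
\]
It is inverse-polynomial, because $2^L\le2L^2h_*^{-6}/\kappa$ by the minimality of $L$.

The answers give a symmetric matrix $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma(w)\|_2\le dZ\zeta$. By~\eqref{eq:floor},
\[
(1-\xi/3)\Sigma(w)\preceq\widehat\Sigma\preceq(1+\xi/3)\Sigma(w).
\]
Thus $\widehat M=(1+\xi/3)\widehat\Sigma^{-1}$ is valid. By induction over the calls, all answers are valid.

\medskip\noindent\emph{The local protocol.}
Let $Q$ be the total number of queries, which is fixed in advance. For each query, every user reports her clipped value plus independent Laplace noise of scale $2Q/\varepsilon$. She uses the value $0$ if her local computation is undefined. The server averages the reports, and aborts if some $\widehat\Sigma$ is not positive definite.

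Each report is $(\varepsilon/Q)$-differentially private, so the protocol is $\varepsilon$-LDP on every input. By Bernstein's inequality and a union bound, all $Q$ noise averages have magnitude at most $\zeta$ with probability at least $1-\beta$, provided that
\[
n\ge C_0\,\frac{Q^2\log(2Q/\beta)}{\varepsilon^2\zeta^2}
\]
for an absolute constant $C_0$. On this event all oracle answers are valid. Each round consists of polynomially many elementary operations and one matrix inversion, which completes the proof.
\end{proof}

\end{document}
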